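# Optimising Against a Clipped KL Penalty: Sharp Thresholds and Exact Gaps for RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from human feedback (RLHF), the KL regulariser is often replaced by a clipped function of sampled log ratios. Existing generalisation theory bounds the resulting error for a given policy. We ask what happens when the policy is optimised against the clip. For rewards in $[0,1]$ and KL coefficient $\beta$, we characterise all bounded continuous penalties that preserve the optimal policy. The clipped log ratio does so exactly when its threshold is at least $1+1/\beta$. No non-negative penalty does, so the widely used $k_3$ estimator fails at every threshold. We then determine the worst-case amount by which the clipped objective can exceed the true objective of every policy. For the estimator $\ell+\alpha(e^{-\ell}-1)$ clipped at $\tau\ge1-\alpha$, its limit over long responses is
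$$\max\big\{1+\beta(1-\alpha-\tau),\ \beta\,\mathrm{kl}_+(\alpha\,\|\,e^{-1/\beta})\big\},$$
where $\mathrm{kl}_+$ is the one-sided binary KL divergence. For the log ratio, and for $k_3$ with a large threshold, we find the exact gap at every response length. The theory shows that (1) clipping can turn a vanishing reward-model error into an almost maximal reward shift error, and (2) from the critical threshold upwards, one fallback rollout gives a generalisation guarantee with no clipping error.

## 1 Introduction

RLHF maximises a learned reward minus $\beta$ times the Kullback-Leibler (KL) divergence to a reference policy. The divergence is estimated from the log ratios $\ell$ of sampled tokens or responses, and large values are commonly clipped. Tang et al. (2026) brought this step into generalisation theory. They split the generalisation error into sampling, reward shift and KL clipping errors, and choose the threshold $\tau$ that minimises their bound for a fixed policy.

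A trained or selected policy, however, depends on the penalty used to score it. This paper asks: *which clipped penalties still regularise a policy that is optimised against them, and by how much do the others fail?*

There is a tempting answer. With rewards in $[0,1]$, every log ratio of the optimal policy lies in $[-1/\beta,1/\beta]$, so a clip that is inactive on this interval looks harmless. Two strategies defeat this reasoning.

*Jumping.* The policy moves a little probability onto a very rare token. The clip caps the charge for that token. The remaining tokens have negative log ratios, which refund one nat per unit of probability moved.

*Pruning.* The policy almost never emits certain tokens. Variance-reduced estimators charge for this through very large values on those same tokens, and any clip removes that charge. Spread over a long response, pruning becomes nearly free.

We show that these two strategies determine the worst case for the standard estimators. Our results are:

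1. a *characterisation* of the penalties that preserve the optimal policy (Theorem 1);
2. the *exact long-response gap* for every control-variate coefficient in $[0,1]$ and every threshold (Theorem 2);
3. *exact gaps at each length* for the two principal special cases (Theorems 3 and 4).

The main technical step is an upper bound showing that the gains from jumping and pruning never add.

The theory also bears on practice. Below the threshold $1+1/\beta$, an arbitrarily accurate reward model can be exploited (Corollary 3). From that threshold upwards, the clipped score certifies the exact objective of a simple modification of the policy (Theorem 5).

## 2 Related Work

**Generalisation of RLHF.** Tang et al. (2026) is the closest work, and our sequence-level objective is theirs. Their bounds contain the clipping error and the coverage coefficient of the evaluated policy, and do not control either quantity at a maximiser. Li et al. (2026) analyse linear rewards with an exact KL term.

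**KL estimators.** The family $\ell+\alpha(e^{-\ell}-1)$ is due to Schulman (2020). It contains $k_1$ ($\alpha=0$) and $k_3$ ($\alpha=1$), the latter popularised by Shao et al. (2024). Amini et al. (2025) study the variance of KL estimators. Tang and Munos (2025) and Shah et al. (2025) study the bias of the gradients they induce. The failures studied here belong to the clipped objective itself, and persist under exact optimisation.

**Effects of clipping.** Jung (2026) observes that clamping $k_3$ removes the gradient on drifting tokens, and proposes a linear extension. D. Huang et al. (2026) study a pointwise-clipped forward KL in distillation. At one position, with the clipped set held fixed, their minimiser gives the clipped tokens zero probability, which is a relative of our pruning strategy. A. Huang et al. (2026) and Bai et al. (2026) give sufficient conditions under which clipping an importance ratio, or capping a divergence generator, preserves a target policy. We know of no earlier necessary and sufficient condition for sampled KL penalties, or of an exact worst-case gap.

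**Borrowed ideas.** Our question parallels the calibration of surrogate losses (Bartlett et al., 2006). Kwa et al. (2024) use rare events to defeat the exact KL penalty under heavy-tailed reward errors, whereas our rewards are bounded. Jumping and pruning resemble the popping and suppression of scenarios under $\phi$-divergences (Bayraksan and Love, 2015). Our proofs use an envelope argument (Milgrom and Segal, 2002) and the dual form of a divergence penalty (Ben-Tal and Teboulle, 2007). Rejecting responses with a large ratio to a trusted model appears in Vyas et al. (2023).

## 3 Preliminaries

**RLHF.** Fix $\beta>0$ and write $R=1/\beta$. An *instance* of length $T$ consists of a finite alphabet $\mathcal A$, a reference distribution $\pi_{\rm ref}$ on $\mathcal A^T$, and a reward $r:\mathcal A^T\to[0,1]$. Shorter responses are padded deterministically. A policy is any distribution $\pi\ll\pi_{\rm ref}$. The objectives separate over prompts, so we omit the prompt until Section 6.2. The exact objective
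$$J^r(\pi)=\mathbb E_\pi[r]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$$
is maximised by the Gibbs policy $\pi_r\propto\pi_{\rm ref}\,e^{Rr}$, with value $\beta\log\mathbb E_{\pi_{\rm ref}}e^{Rr}$.

**Clipped KL regularisation.** A *penalty* is a bounded continuous function $h:\mathbb R\to\mathbb R$ with $h(0)=0$. It defines
$$J^{r,h}(\pi)=\mathbb E_\pi\Big[r(Y)-\beta\sum_{t=1}^Th(\ell_t)\Big],\qquad \ell_t=\log\frac{\pi(Y_t\mid Y_{<t})}{\pi_{\rm ref}(Y_t\mid Y_{<t})}.$$
Put $f(w)=w\,h(\log w)$ and $f(0)=0$. Since $f$ is continuous on $[0,\infty)$, so is $J^{r,h}$ on the set of policies. Its maximum therefore exists, and policies with the same support as $\pi_{\rm ref}$ approach it.

Our main examples are
$$h_{\alpha,\tau}(\ell)=\operatorname{clip}\big(\ell+\alpha(e^{-\ell}-1),-\tau,\tau\big),\qquad \alpha\in[0,1],\ \tau>0.$$
Before clipping, each is unbiased for the KL divergence when the supports agree. Sequence-level clipping is the case $T=1$, with whole responses as letters. In particular, $T=1$ and $h=h_{0,\tau}$ give the objective of Tang et al. (2026).

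**Faithfulness and the gap.** A penalty is *faithful* if $\pi_r$ maximises $J^{r,h}$ on every instance. Its *gap* is
$$\Gamma_T(h)=\sup_{\text{instances of length }T}\Big\{\max_\pi J^{r,h}(\pi)-\max_\pi J^r(\pi)\Big\}.$$
The zero reward shows that $\Gamma_T\ge0$, and padding shows that $\Gamma_T$ is non-decreasing in $T$. Write $\Gamma_\infty$ for its limit. For scale, having no penalty at all gives a gap of $1$.

The gap is the part of the clipping error that no post-processing can remove.

**Lemma 1 (Meaning of the gap).** *$\Gamma_T(h)$ is the least constant $c$ with the following property. For every reference policy on responses of length $T$ and every $\pi$, there is a policy $\tilde\pi$ with $J^r(\tilde\pi)\ge J^{r,h}(\pi)-c$ for all rewards $r$.*

Complete proofs are in Appendix C.

## 4 Main Results

### 4.1 Characterising Faithful Penalties

Define
$$g(w)=\max_{|d|\le R}\{(1+d)w-e^d\}.$$
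This function equals $w\log w$ on $I=[e^{-R},e^R]$ and continues along its tangents outside $I$.

**Theorem 1 (Faithful penalties).** *For a penalty $h$, the following are equivalent.*

*(a) The Gibbs policy maximises $J^{r,h}$ on every instance of length one.*

*(b) On every instance, the Gibbs policy is the only maximiser of $J^{r,h}$, and $\max J^{r,h}=\max J^r$.*

*(c) For some $\alpha\in\mathbb R$,*
$$f(w)\ge g(w)+\alpha(1-w)\quad\text{for all }w\ge0,\quad\text{with equality on }I.\tag{1}$$

**Proof sketch.** Agreement of the maximisers for all rewards forces agreement of the optimal values. Two-letter instances then determine $f$ on $I$, and instances with one rare letter bound it elsewhere. The converse is a backward induction.

**Corollary 1 (Sharp thresholds).**

*(i) $h_{\alpha,\tau}$ is faithful if and only if $\alpha\le e^{-R}$ and $\tau\ge R+1-\alpha$.*

*(ii) Every faithful penalty takes negative values.*

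*(iii) The least value of $\sup h-\inf h$ over faithful penalties is $2R$.*

**Remark 1.** The clipped log ratio needs $\tau\ge1+1/\beta$. This is one nat more than is needed to leave every Gibbs policy unclipped. Part (ii) excludes every clipped version of $k_3$ and of $k_2=\ell^2/2$.

Combining several rollouts does not rescue non-negativity.

**Corollary 2 (Group penalties).** *Let $T=1$ and $K\ge1$. Let $H:\mathbb R^K\to[0,\infty)$ be bounded and continuous, with $H(0)=0$. On some instance, $\pi_r$ does not maximise*
$$\mathbb E_\pi[r]-\beta\,\mathbb E\,H\big(\ell(Y^1),\dots,\ell(Y^K)\big),$$
*where $Y^1,\dots,Y^K$ are independent draws from $\pi$.*

### 4.2 Lower Bounds from Jumping and Pruning

In the *jumping instance*, the reference emits independent bits that equal $1$ with probability $\varepsilon$. A response earns reward $1$ if it contains a $1$, and $0$ otherwise.

**Lemma 2 (Jumping).** *Suppose $h\le\tau$. For $u_1,\dots,u_T\in[0,1)$, put $W_0=0$ and*
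$$W_t=(1-u_t)(R-\tau)+u_tW_{t-1}-f(u_t).$$
*On the jumping instance, as $\varepsilon\to0$, we have $\max J^r\to0$ and $\liminf\max J^{r,h}\ge\beta W_T$.*

In the *pruning instance* with parameter $z\ge0$, the reference emits independent bits that equal $1$ with probability $e^{-z/T}$. The all-ones response earns reward $1$, and the others earn $0$. Define
$$\Lambda(z)=\log\big(1-e^{-R}+e^{z-R}\big),\qquad \kappa(\gamma)=\sup_{z\ge0}\{\gamma z-\Lambda(z)\}.$$
The function $\Lambda$ is the log moment generating function of a Bernoulli$(e^{-R})$ variable. Hence $\kappa(\gamma)=\mathrm{kl}_+(\gamma\|e^{-R})$, which is $0$ for $\gamma\le e^{-R}$ and
$$\gamma\log\frac{\gamma}{e^{-R}}+(1-\gamma)\log\frac{1-\gamma}{1-e^{-R}}\qquad\text{for }e^{-R}\le\gamma\le1.$$

**Lemma 3 (Pruning).** *On the pruning instance, the all-ones policy has $J^{r,h}=1-\beta Th(z/T)$. Consequently,*
$$\Gamma_T(h)\ge\beta\big\{z-Th(z/T)-\Lambda(z)\big\}.$$

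### 4.3 Upper Bound on the Gap

A general policy may interleave jumping, pruning and ordinary reweighting according to its history. The next lemma controls all such policies.

**Lemma 4 (Upper bound).** *Suppose $\tau\ge1-\alpha$ and $0\le\gamma\le\alpha$. Put*
$$s=(R+1-\alpha-\tau)_+,\qquad c(\gamma)=\sup_{v\ge0}\{\alpha(1-e^{-v})-\gamma v\}.$$
*Then*
$$\Gamma_T(h_{\alpha,\tau})\le\beta\big(Tc(\gamma)+\max\{s,\kappa(\gamma)\}\big).$$

**Proof sketch.** Let $\beta U$ and $\beta V$ be the optimal clipped and exact values with $t$ tokens remaining. We strengthen the claim with a parameter $p\in(0,1]$, which stands for the reference mass that has survived earlier pruning:
$$p^{1-\gamma}e^U\le e^{\,tc(\gamma)+\max\{s,\kappa(\gamma)\}}\big(1+p(e^V-1)\big).\tag{2}$$
A step that keeps a fraction $q$ of the reference mass uses (2) at $pq$. Jumping is absorbed by raising all continuation values to at least $s$, which preserves (2).

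### 4.4 Exact Gap for Long Responses

**Theorem 2 (Exact long-response gap).** *Let $\alpha\in[0,1]$ and $\tau>0$. If $\tau\ge1-\alpha$, then*
$$\Gamma_\infty(h_{\alpha,\tau})=\max\Big\{\underbrace{1+\beta(1-\alpha-\tau)}_{\text{jumping}},\ \underbrace{\beta\,\mathrm{kl}_+(\alpha\,\|\,e^{-1/\beta})}_{\text{pruning}}\Big\}.$$
*If $\tau<1-\alpha$, then $\Gamma_\infty(h_{\alpha,\tau})=\infty$. Moreover, every penalty $h\le\tau$ with $h'(0)=1-\alpha$ satisfies $\Gamma_\infty(h)\ge\Gamma_\infty(h_{\alpha,\tau})$.*

**Remark 2.** Raising the threshold removes the jumping term and leaves the pruning term unchanged. At $\alpha=1$ the pruning term equals $1$. Thus, in the limit of long responses, clipped $k_3$ has the same worst-case gap as no regulariser. The last statement shows that smoothing the clip cannot help: hard clipping is optimal among penalties with a given ceiling and a given slope at zero.

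## 5 Special Cases

### 5.1 The clipped log ratio

For $\tau\ge R+1$, the gap of $h_{0,\tau}$ is zero. For $\tau<1$, it is unbounded in $T$. The following theorem covers the remaining range.

**Theorem 3 (Exact gap of the clipped log ratio).** *Let $1\le\tau<R+1$. Put $s_0=R+1-\tau$ and*
$$s_{t+1}=\begin{cases}1-e^{-s_t},&s_t\le\tau,\\ 1-(1+\tau-s_t)_+\,e^{-\tau},&s_t>\tau.\end{cases}$$
*For every $T\ge1$,*
$$\Gamma_T(h_{0,\tau})=\beta(s_0-s_T).$$
*The second branch can occur only at $t=0$. Moreover, $s_T\le2/(T+1)$ and $Ts_T\to2$.*

**Remark 3.** When $s_0\le\tau$, the sequence-level gap is $\beta(s_0-1+e^{-s_0})$. This is about $\beta s_0^2/2$ near the threshold, whereas token-level clipping allows almost $\beta s_0$. Each further token lets the policy jump in smaller instalments and collect more of the one-nat refund.

### 5.2 Control variates with a large threshold

**Theorem 4 (Exact gap of clipped control variates).** *If $\tau\ge R+1-\alpha$, then for every $T\ge1$,*
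$$\Gamma_T(h_{\alpha,\tau})=\beta\max_{z\ge0}\big\{\alpha T(1-e^{-z/T})-\Lambda(z)\big\}.$$
*For every $\tau>0$, the right-hand side is a lower bound. In particular, clipped $k_3$ satisfies*
$$\Gamma_T(h_{1,\tau})\ge1-\frac\beta T\Big(1+\frac{(R+\log T)^2}{2}\Big).$$

**Remark 4.** The formula does not involve $\tau$, so letting $\tau\to\infty$ does not recover the behaviour of the unbiased estimator. For $\beta=0.04$ and $T=4096$, the gap of clipped $k_3$ exceeds $0.99$ at every threshold. The log ratio clipped at $26$ has gap zero.

## 6 Practical Implications

### 6.1 Reward shift at the trained policy

Let $\hat r$ be a reward model and $r^\star$ the target reward, both with values in $[0,1]$. Put $L_{\rm train}=\mathbb E_{\pi_{\rm ref}}(\hat r-r^\star)^2$. The reward shift error of $\pi$ is $|\mathbb E_\pi[\hat r-r^\star]|$. Tang et al. (2026) bound it by $\sqrt{L_{\rm train}}$ times the coverage coefficient of $\pi$. Whether training keeps that coefficient bounded depends on the penalty.

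**Corollary 3 (Reward shift at a maximiser).**

*(i) If $h$ is faithful, the maximiser of $J^{\hat r,h}$ has reward shift error at most $e^{R/2}\sqrt{L_{\rm train}}$.*

*(ii) Let $h=h_{0,\tau}$ with $1\le\tau<R+1$. For each $T$, there are instances with $L_{\rm train}\to0$ on which every maximiser has reward shift error at least $1-s_T/s_0-o(1)$.*

*(iii) Let $h=h_{1,\tau}$ with any $\tau>0$. For each $T$ and $\eta\in(0,1)$, there is an instance with $L_{\rm train}=e^{-\sqrt{2\eta RT}}$ on which every maximiser has reward shift error at least $1-\eta$.*

In (ii), the limiting bound is positive already at $T=1$ and tends to $1$ as $T$ grows. In (ii) and (iii), no fixed positive tolerance on $L_{\rm train}$ protects the trained policy at all lengths.

### 6.2 A generalisation bound without clipping error

We return to the setting of Tang et al. (2026), with $T=1$ and $h=h_{0,\tau}$.

- Objectives are averaged over prompts drawn from $\rho$.
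- $L_{\rm train}$ is taken under $D_{\rm train}=\rho_{\rm label}\,\pi_{\rm ref}$, where $\rho\ll\rho_{\rm label}$.
- $\mathcal C(\theta)$ is the $L^2(D_{\rm train})$ norm of the density of $\rho\,\pi_\theta$.
- $\mathcal C_{\rm prompt}$, assumed finite, is the $L^2(\rho_{\rm label})$ norm of $d\rho/d\rho_{\rm label}$.
- $\widehat J(\theta)$ averages $\hat r-\beta h(\ell_\theta)$ over $n$ independent prompts and $K$ rollouts from $\pi_\theta$ per prompt.

The rollouts are measurable functions of $\theta$, the prompt and a random seed, with independent and identically distributed seeds across prompts.

The *fallback policy* $\tilde\pi_\theta$ draws $Y\sim\pi_\theta$ and keeps it with probability $\min\{1,e^{R-\ell_\theta(Y)}\}$. Otherwise it returns one fresh draw from $\pi_{\rm ref}$. It needs neither the reward nor a normalising constant.

**Theorem 5 (Certificate without clipping error).** *Let $\tau\ge R+1$. For all $\theta$ and all rewards $r$,*
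$$J^r(\tilde\pi_\theta)\ge J^{r,h}(\pi_\theta).\tag{3}$$
*Let $n\ge8$, and let $\hat r$ and a prior $P$ be independent of the sample. With probability at least $1-\delta$, every posterior $Q$ satisfies*
$$\begin{aligned}\mathbb E_QJ^{r^\star}(\tilde\pi_\theta)\ge\mathbb E_Q\widehat J(\theta)&-\underbrace{(1+2\beta\tau)\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt n/\delta)}{2n}}}_{\text{sampling error}}\\&-\underbrace{\mathbb E_Q\min\big\{\mathcal C(\theta),\ \mathcal C_{\rm prompt}\sqrt{1+e^R}\big\}\sqrt{L_{\rm train}}}_{\text{reward shift error}}.\end{aligned}$$
*If $\tau<R+1$, no post-processing of policies satisfies (3) on all instances.*

**Remark 5.** The guarantee is one-sided and concerns the fallback policy. Some modification is necessary. A policy with mass $1/2$ on a response of reference probability $\varepsilon$ has $J^r\to-\infty$ as $\varepsilon\to0$, while its clipped score stays at least $-\beta\tau$.

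**Threshold calibration.** The choice $\tau=1+1/\beta$ makes the sampling factor $3+2\beta$ and does not depend on the evaluation budget. The quantile rule of Tang et al. (2026) serves a different purpose, the evaluation of a fixed policy. Applied to a Gibbs policy, it returns $\tau<R$, which is never faithful.

**Stop-gradient updates.** Our results concern objectives and their global maximisers, and we make no claim about the path of gradient training. They do cover one common update. For $T=1$, placing $h(\ell)$ in the reward without differentiating it gives the direction
$$\sum_y\big(r(y)-\beta h(\ell(y))\big)\nabla\pi(y).$$
This is the exact gradient of the objective in which $f$ is replaced by
$$\bar f(w)=\int_0^wh(\log u)\,du-w\int_0^1h(\log u)\,du.$$
For $h=h_{0,\tau}$, the function $\bar f$ is convex. Its derivative is $\log w$ plus a constant on $[e^{-\tau},e^\tau]$, and it is affine on either side. By Theorem 1, it defines a faithful penalty exactly when $\tau\ge R$. Hence, for $R\le\tau<R+1$, this update has the correct target, while ranking checkpoints by the clipped score can prefer a wrong one.

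## 7 Conclusions

A clipped KL penalty can be exact on every Gibbs policy and still change the solution of RLHF. We characterised the penalties for which this never happens, and computed the worst-case gap of the standard estimators. The clipped log ratio is faithful exactly from $1+1/\beta$ upwards. Clipped $k_3$ is never faithful, and its worst-case gap tends to that of no regulariser. These are worst-case statements over unrestricted policies. How closely trained language models approach them remains an empirical question.

## Appendix A: Notation

Only prefixes and tokens of positive reference probability are considered.

| Symbol | Meaning at a given prefix |
|---|---|
| $\mathbb E_0$ | Expectation over the next token under $\pi_{\rm ref}$ |
| $w$ | Next-token ratio $\pi/\pi_{\rm ref}$, with $w\ge0$ and $\mathbb E_0w=1$ |
| $V$ | $\log\mathbb E_{\pi_{\rm ref}}[e^{Rr}\mid\text{prefix}]$, which lies in $[0,R]$ |
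| $U$ | Largest conditional expectation of $Rr$ minus the remaining penalties |
| $U',V'$ | The same quantities after the next token |

## Appendix B: Definitions and Lemmas

At a complete response, $U=V=Rr$. At other prefixes, dynamic programming gives
$$e^V=\mathbb E_0e^{V'},\qquad U=\max_{w\ge0,\ \mathbb E_0w=1}\mathbb E_0[wU'-f(w)].\tag{4}$$
At the empty prefix, $\beta U=\max J^{r,h}$ and $\beta V=\max J^r$.

**Lemma 5 (Maximisers determine values).** *Let $T=1$ and fix $\pi_{\rm ref}$. Let $D$ be a real function of the policy with $D(\pi_{\rm ref})=0$. Suppose that $\pi_r$ maximises $\mathbb E_\pi r-\beta D(\pi)$ for every reward $r$. Then the maximum is $\beta\log\mathbb E_0e^{Rr}$, and $D(\pi_r)=\mathrm{KL}(\pi_r\|\pi_{\rm ref})$.*

*Proof.* Let $M(a)$ be the maximum for the reward $ar$, where $a\in[0,1]$. For $a<b$, optimality at $a$ and at $b$ gives
$$(b-a)\,\mathbb E_{\pi_{ar}}r\le M(b)-M(a)\le(b-a)\,\mathbb E_{\pi_{br}}r.$$
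Hence $M'(a)=\mathbb E_{\pi_{ar}}r=\frac{d}{da}\beta\log\mathbb E_0e^{aRr}$. Since $M(0)=0$, integration proves the first claim. Comparing it with $J^r(\pi_r)$ proves the second. ∎

**Lemma 6 (One-step dual bound).** *Let $h=h_{\alpha,\tau}$ and $\sigma=\tau-1+\alpha\ge0$. Let $\mu\in\mathbb R$, and let $B$ be a function of the next token with $U'\le B\le\mu+\sigma$. Then*
$$U\le\mu-1+\mathbb E_0\max\{e^{B-\mu},\alpha\}.\tag{5}$$
*Moreover, $U\le R$ at every prefix.*

*Proof.* We have $f(w)\ge\min\{w\log w+\alpha(1-w),\ \tau w\}$. For $d\le\sigma$, it follows that
$$\begin{aligned}dw-f(w)+(1-\alpha)(w-1)&\le\max\{dw-w\log w+w-1,\ (d-\sigma)w+\alpha-1\}\\&\le\max\{e^d,\alpha\}-1.\end{aligned}$$
Take $d=B-\mu$, average using $\mathbb E_0w=1$, and apply (4). This proves (5). Taking $B=\mu=R$ shows that $U'\le R$ implies $U\le R$, so the last claim follows by induction. ∎

**Lemma 7 (PAC-Bayes bound; Maurer, 2004, with Pinsker's inequality).** *Let $Z_1,\dots,Z_n$ be i.i.d. with $n\ge8$. Let $F(\theta,Z)\in[0,1]$ be measurable, and let $P$ be a fixed prior. With probability at least $1-\delta$, for all $Q$,*
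$$\Big|\mathbb E_Q\Big[\frac1n\sum_iF(\theta,Z_i)-\mathbb EF(\theta,Z_1)\Big]\Big|\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt n/\delta)}{2n}}.$$

## Appendix C: Proofs

### C.1 Meaning of the gap

*Proof of Lemma 1.* Fix $\pi_{\rm ref}$ and $\pi$. The continuous function $J^r(\tilde\pi)-J^{r,h}(\pi)$ is concave in $\tilde\pi$ and affine in $r$. Both variables range over compact convex sets. By the minimax theorem,
$$\max_{\tilde\pi}\min_r\{J^r(\tilde\pi)-J^{r,h}(\pi)\}=-\max_r\{J^{r,h}(\pi)-\max_{\tilde\pi}J^r(\tilde\pi)\}.$$
The infimum of the right-hand side over $\pi_{\rm ref}$ and $\pi$ is $-\Gamma_T(h)$. ∎

### C.2 Faithful penalties

*Proof of Theorem 1.* Clearly (b) implies (a).

**(a) implies (c).** A positive ratio $w$ with $\mathbb E_0w=1$ and $\max w/\min w\le e^R$ is the Gibbs ratio for $r=\beta\log(w/\min w)$. Put $\Delta(w)=f(w)-w\log w$. By Lemma 5, $\mathbb E_0\Delta(w)=0$ for every such ratio.

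Call $u<1<u'$ *partners* if $u>0$ and $u'/u\le e^R$. The law on $\{u,u'\}$ with mean one then gives
$$\frac{\Delta(u)}{1-u}=\frac{\Delta(u')}{1-u'}.$$
Any two points of $(e^{-R},1)$ share a partner close to $1$. Every point of $(1,e^R)$ has a partner in $(e^{-R},1)$. The quotient is therefore a constant $\alpha$. By continuity, (1) holds with equality on $I$. In particular, $f'(1)=1-\alpha$.

Now fix $w\ge0$ and $|d|\le R$. Take two letters with reference probabilities $(\varepsilon,1-\varepsilon)$ and rewards $(\beta d_+,\beta(-d)_+)$. For small $\varepsilon$, consider the policy with ratios $w$ and $b=(1-\varepsilon w)/(1-\varepsilon)$. Lemma 5 bounds its value. After subtracting the second letter's reward and dividing by $\beta$, the bound reads
$$\varepsilon wd-\varepsilon f(w)-(1-\varepsilon)f(b)\le\log\big(1+\varepsilon(e^d-1)\big).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. This yields
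$$wd-f(w)-(1-\alpha)(1-w)\le e^d-1,$$
that is, $f(w)\ge(1+d)w-e^d+\alpha(1-w)$. Maximising over $d$ proves (1).

**(c) implies (b).** We prove $U=V$ by backward induction. Suppose $U'=V'$, and put $d=V'-V$, so that $\mathbb E_0e^d=1$. A token with $V'=R$ forces $V>0$, and a token with $V'=0$ forces $V<R$. Hence $|d|<R$. For every ratio $w$,
$$\mathbb E_0[wV'-f(w)]\le\mathbb E_0[wV'-g(w)]\le\mathbb E_0[wV'-(1+d)w+e^d]=V.$$
Since $|d|<R$, the second inequality is an equality exactly when $w=e^d$. In that case $w\in I$, so the first is an equality too. Thus $U=V$, and the only optimal ratio is the Gibbs ratio $e^d$. A maximising policy must be optimal at every prefix it reaches, so it equals $\pi_r$. ∎

*Proof of Corollary 1.* Let $h$ be faithful, with $\alpha$ as in (1). Setting $w=0$ gives $\alpha\le e^{-R}$. Dividing by $w$ and letting $w\to\infty$ gives $\sup h\ge R+1-\alpha$. Also $h'(0)=1-\alpha>0$. This proves (ii). It also proves necessity in (i), since the slope at zero identifies $\alpha$.

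For sufficiency in (i), the two conditions give
$$\tau w\ge(1+d)w-e^d+\alpha(1-w)\qquad(w\ge0,\ |d|\le R).$$
Together with $w\log w\ge g(w)$ and $f(w)\ge\min\{w\log w+\alpha(1-w),\tau w\}$, this proves the inequality in (1). On $[-R,R]$, the function $\ell+\alpha(e^{-\ell}-1)$ vanishes at zero and has slope in $[0,1]$. Its absolute value is thus at most $R\le\tau$. The clip is inactive there, so equality holds on $I$.

For (iii), a faithful penalty has $h(-R)=-R+\alpha(e^R-1)$. Therefore
$$\sup h-\inf h\ge2R+1-\alpha e^R\ge2R.$$
Conversely, $f(w)=g(w)+e^{-R}(1-w)$ satisfies (1), is convex, and has $f(0)=f(1)=0$. Hence $f(w)/w$ is non-decreasing. Its limits are $1-R-e^{-R}$ and $1+R-e^{-R}$, so it defines a faithful penalty of range $2R$. ∎

*Proof of Corollary 2.* Suppose that $\pi_r$ is always a maximiser. Apply Lemma 5 with $D(\pi)=\mathbb EH$, and write $H_l=H(l,\dots,l)$ for $l>0$.

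First take the reference $(e^{-l},1-e^{-l})$, the reward $(1,0)$ and the policy $(1,0)$. Then $R-H_l\le\log(e^{R-l}+1-e^{-l})$, so
$$H_l\ge-\log\big(1-(1-e^{-l})(1-e^{-R})\big)\ge(1-e^{-l})(1-e^{-R}).$$

Next take the uniform reference on two letters. For small $l$, the policy $\pi=(e^l/2,1-e^l/2)$ is a Gibbs policy. Since $H\ge0$,
$$2^{-K}H_l\le D(\pi)=\mathrm{KL}(\pi\|\pi_{\rm ref})=O(l^2).$$
The two bounds contradict each other as $l\to0$. ∎

### C.3 Jumping and pruning

*Proof of Lemma 2.* The rewarded set has reference probability at most $T\varepsilon$, so $\max J^r\to0$.

Consider the following policy. With $t$ tokens remaining and no $1$ so far, it emits $0$ with probability $u_t$. After its first $1$, it follows the reference. Measure values in units of $\beta$. The first $1$ earns $R$ and costs at most $\tau$, and no later token costs anything. The expected cost of emitting $0$ is $u_t\,h(\log(u_t/(1-\varepsilon)))$, read as $0$ if $u_t=0$. It tends to $f(u_t)$. By induction, the lower limit of the value with $t$ tokens remaining is at least $W_t$. ∎

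*Proof of Lemma 3.* Every log ratio of the all-ones policy equals $z/T$, which gives its value. The exact optimum, divided by $\beta$, is
$$\log\big(1+e^{-z}(e^R-1)\big)=R-z+\Lambda(z).$$
Subtracting proves the claim. ∎

### C.4 Upper bound and long-response gap

*Proof of Lemma 4.* Write $c=c(\gamma)\ge0$ and $G=\max\{s,\kappa(\gamma)\}$. We prove (2) for all $p\in(0,1]$, by induction on the number $t$ of remaining tokens. The lemma is the case $t=T$, $p=1$.

**Base case.** Here $U=V\le R$. The quotient $e^V/(1-p+pe^V)$ is non-decreasing in $V$. Writing $p=e^{-z}$, we obtain
$$\frac{p^{1-\gamma}e^V}{1+p(e^V-1)}\le\frac{p^{1-\gamma}e^R}{1+p(e^R-1)}=e^{\gamma z-\Lambda(z)}\le e^G.$$

**Absorbing jumps.** Suppose that (2) holds after each next token. Put $B=\max\{U',s\}$. Since $p^{1-\gamma}e^s\le e^G$ and $V'\ge0$, the induction hypothesis also holds with $B$ in place of $U'$.

In the notation of Lemma 6, $s=(R-\sigma)_+$, and so $s\le B\le R\le s+\sigma$. That lemma gives
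$$U\le\Psi(\mu):=\mu-1+\mathbb E_0\max\{e^{B-\mu},\alpha\}\qquad\text{for all }\mu\ge s.$$
The function $\Psi$ is convex on $\mathbb R$ and tends to infinity as $\mu\to\infty$. For $\mu<s$ we have $e^{B-\mu}>1\ge\alpha$, so $\Psi'(\mu)=1-\mathbb E_0e^{B-\mu}<0$. Thus $\Psi$ has a global minimiser $\mu\ge s$.

**Identifying the surviving mass.** The condition $0\in\partial\Psi(\mu)$ provides a function $k$ of the next token, with values in $[0,1]$, such that
$$\mathbb E_0[ke^{B-\mu}]=1.$$
Here $k=1$ where $e^{B-\mu}>\alpha$, and $k=0$ where $e^{B-\mu}<\alpha$. Put $q=\mathbb E_0k\in(0,1]$. Since $\max\{e^{B-\mu},\alpha\}=ke^{B-\mu}+(1-k)\alpha$,
$$U\le\Psi(\mu)=\log\mathbb E_0[ke^B]+\alpha(1-q)\le\log\mathbb E_0[ke^B]+c-\gamma\log q.$$
The last step is the definition of $c$ at $v=-\log q$.

**Closing the induction.** Apply the induction hypothesis for $B$ at the parameter $pq$:
$$\begin{aligned}p^{1-\gamma}e^U&\le\frac{e^c}{q}\,\mathbb E_0\big[k\,(pq)^{1-\gamma}e^B\big]\\&\le\frac{e^{tc+G}}{q}\,\mathbb E_0\big[k\big(1+pq(e^{V'}-1)\big)\big]\\&=e^{tc+G}\big(1+p\,\mathbb E_0[k(e^{V'}-1)]\big)\\&\le e^{tc+G}\big(1+p(e^V-1)\big).\end{aligned}$$
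The final inequality uses $k\le1$, $V'\ge0$ and (4). ∎

*Proof of Theorem 2.* For $\tau\ge1-\alpha$, take $\gamma=\alpha$ in Lemma 4. Since $c(\alpha)=0$ and $\kappa\ge0$, this is the stated upper bound.

For the lower bounds, let $h\le\tau$ be any penalty with $h'(0)=1-\alpha$. This includes $h_{\alpha,\tau}$. We have
$$-\frac{f(u)}{1-u}\to1-\alpha\qquad\text{as }u\uparrow1.$$
Taking $u_t=u$ in Lemma 2 gives
$$\Gamma_T(h)\ge\beta(1-u^T)\Big(R-\tau-\frac{f(u)}{1-u}\Big).\tag{6}$$
Letting $T\to\infty$ and then $u\uparrow1$ yields the jumping term.

In Lemma 3, $Th(z/T)\to(1-\alpha)z$ as $T\to\infty$. Taking the supremum over $z$ then yields $\Gamma_\infty(h)\ge\beta\kappa(\alpha)$, the pruning term.

Finally, suppose $\tau<1-\alpha$. Choose $u<1$ with $a:=-(1-u)\tau-f(u)>0$. Take the reference of the jumping instance and the zero reward. Let the policy emit $0$ with probability $u$ at every step. As $\varepsilon\to0$, its value has lower limit at least $\beta Ta$, while $\max J^r=0$. Hence $\Gamma_\infty(h)=\infty$. ∎

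### C.5 Special cases

*Proof of Theorem 3.* Put $f^*(d)=\sup_{w\ge0}\{dw-f(w)\}$. For $d\le\tau$, the supremum can be restricted to $[0,e^\tau]$, where $f$ is convex. Differentiation gives
$$f^*(d)=\begin{cases}e^{d-1},&1-\tau\le d\le\tau,\\(d+\tau)_+\,e^{-\tau},&d\le1-\tau.\end{cases}$$
A maximiser is $e^{d-1}$ in the first case, and $e^{-\tau}$ or $0$ in the second. On $(-\infty,\tau]$, we have $f^*(d)\le e^{d-1}$ and, almost everywhere, $(f^*)'(d)\le e^d$. The recursion in the theorem reads
$$s_{t+1}=1-f^*(1-s_t).$$
For $t\ge1$, we have $0<s_t\le1\le\tau$. Write $G_t=s_0-s_t$.

**Lower bound.** In Lemma 2, let $u_t<1$ attain $f^*(1-s_{t-1})$. Recall that $R-\tau=s_0-1$ and $W_0=G_0=0$. If $W_{t-1}=G_{t-1}$, then
$$W_t=s_0-1+u_t(1-s_{t-1})-f(u_t)=s_0-1+f^*(1-s_{t-1})=G_t.$$
Hence $\Gamma_T\ge\beta G_T$.

**Upper bound.** We show that $U\le V+G_t$ when $t$ tokens remain. By Lemma 6, $U'\le R$. Therefore (4) gives
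$$U\le\lambda+\mathbb E_0f^*(U'-\lambda)\qquad\text{for }\lambda\ge\lambda_0:=s_0-1,\tag{7}$$
with all arguments of $f^*$ at most $\tau$.

Let $\chi(v)=v_++e^{-v_+}-1$, which is non-decreasing. Suppose $U'\le V'+G$, and choose $\lambda=V+G-1+(s_0-G-V)_+\ge\lambda_0$. Then (7) and $f^*(d)\le e^{d-1}$ give
$$U\le\lambda+e^{V+G-\lambda-1}=V+G+\chi(s_0-G-V).\tag{8}$$
Take $G=G_{t-1}$ and use $V\ge0$. This gives $U\le V+G_{t-1}+\chi(s_{t-1})$. The right-hand side equals $V+G_t$ whenever $s_{t-1}\le\tau$.

It remains to treat $t=1$ with $s_0>\tau$. Here $U'=V'\in[0,R]$ and $G_1=\lambda_0+f^*(-\lambda_0)$. The map $\lambda\mapsto\lambda+f^*(-\lambda)$ is increasing on $[\tau-1,\infty)$ and equals $\chi(\tau)$ at $\tau-1$. Thus $G_1\ge\chi(\tau)\ge\chi(1)$.

If $V\ge\lambda_0$, then (8) with $G=0$ gives $U-V\le\chi(1)\le G_1$.

If $V<\lambda_0$, the derivative bound gives
$$f^*(V'-\lambda_0)\le f^*(-\lambda_0)+e^{-\lambda_0}(e^{V'}-1).$$
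Then (7) at $\lambda_0$ yields
$$U\le G_1+e^{-\lambda_0}(e^V-1)\le G_1+1-e^{-V}\le G_1+V.$$

**Asymptotics.** For $t\ge1$,
$$\frac1{s_{t+1}}-\frac1{s_t}=\frac12+\frac12\coth\frac{s_t}2-\frac1{s_t}\ge\frac12.$$
Since $s_1\le1$, this gives $s_T\le2/(T+1)$. The increment tends to $1/2$ as $s_t\to0$, so $Ts_T\to2$. ∎

*Proof of Theorem 4.* Put $F(z)=\alpha T(1-e^{-z/T})-\Lambda(z)$. For $\ell\ge0$ and every $\tau>0$, we have $h_{\alpha,\tau}(\ell)\le\ell+\alpha(e^{-\ell}-1)$. Lemma 3 therefore gives $\Gamma_T\ge\beta F(z)$ for all $z\ge0$.

Now let $\tau\ge R+1-\alpha$, so that $s=0$ in Lemma 4. If $\alpha\le e^{-R}$, the choice $\gamma=\alpha$ gives $\Gamma_T\le0=\beta F(0)$.

Otherwise, $F$ is concave, $F'(0)=\alpha-e^{-R}>0$, and $F(z)\to-\infty$. Its maximiser $z^*>0$ satisfies
$$\gamma:=\alpha e^{-z^*/T}=\Lambda'(z^*).$$
By concavity, the suprema defining $c(\gamma)$ and $\kappa(\gamma)$ are attained at $z^*/T$ and $z^*$. Hence $Tc(\gamma)+\kappa(\gamma)=F(z^*)$, and Lemma 4 gives the matching upper bound.

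For the last claim, take $\alpha=1$ and $z=R+\log T$. Then $T(1-e^{-z/T})\ge z-z^2/(2T)$ and $\Lambda(z)\le\log(1+T)\le\log T+1/T$. ∎

### C.6 Practical implications

*Proof of Corollary 3.* (i) By Theorem 1, the maximiser is $\pi_{\hat r}$. Its sequence-level ratio is at most $e^R$ and has mean one, so its second moment is at most $e^R$. The Cauchy-Schwarz inequality gives the claim.

(ii) Let $\hat r$ be the reward of the jumping instance, with rewarded set $S$, and let $r^\star=0$. Then $L_{\rm train}\le T\varepsilon$, and the reward shift error of $\pi$ is $\pi(S)$. Write $D(\pi)=\mathbb E_\pi\sum_th(\ell_t)$. By the lower-bound construction for Theorem 3, every maximiser satisfies
$$R\,\pi(S)-D(\pi)\ge s_0-s_T-o(1).$$
If $\tau>1$, Corollary 1 shows that $h$ is faithful for the coefficient $1/(\tau-1)$. Theorem 1(b), applied with that coefficient, gives
$$(\tau-1)\pi(S)-D(\pi)\le\log\big(1+\pi_{\rm ref}(S)(e^{\tau-1}-1)\big)=o(1).$$
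If $\tau=1$, the same inequality follows from $f(w)\ge w-1$, which implies $D\ge0$. Subtracting the two displays gives $s_0\,\pi(S)\ge s_0-s_T-o(1)$.

(iii) Let $\hat r$ be the reward of the pruning instance with $z=\sqrt{2\eta RT}$, with rewarded set $S$, and let $r^\star=0$. Then $L_{\rm train}=e^{-z}$. We have $h\ge0$ everywhere, and $h(\ell)\le\ell^2/2$ for $\ell\ge0$. By Lemma 3, every maximiser satisfies
$$\pi(S)\ge J^{\hat r,h}(\pi)\ge1-\frac{\beta z^2}{2T}=1-\eta.\qquad∎$$

*Proof of Theorem 5.* Fix a prompt and let $w=\pi_\theta/\pi_{\rm ref}$. Put $v=\min\{w,e^R\}$ and $m=\mathbb E_0(w-v)$. The fallback policy has ratio $v+m$. Write $\varphi(w)=w\log w$.

**Population inequality.** We first check that
$$f(w)\ge\varphi(v)+(R+1)(w-v).$$
For $w\le e^R$, this is $f\ge\varphi$. For larger $w$, it is (1) with $\alpha=0$, which holds by Corollary 1.

Next, by Jensen's inequality, $\mathbb E_0\log(v+a)\le\log(1-m+a)\le0$ for $0<a\le m$. Therefore
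$$\mathbb E_0\varphi(v+m)-\mathbb E_0\varphi(v)=\int_0^m\big(1+\mathbb E_0\log(v+a)\big)\,da\le m.$$
Combining the two inequalities gives
$$\mathrm{KL}(\tilde\pi_\theta\|\pi_{\rm ref})\le\mathbb E_0f(w)-Rm.$$
The fallback is used with probability $m$, so it loses at most $m$ in expected reward. Since $\beta R=1$, averaging over prompts proves (3).

**Reward shift.** We have $v+m\le e^R+1$ and $\mathbb E_0(v+m)=1$, so $\mathbb E_0(v+m)^2\le e^R+1$. Also, since $v\ge1$ wherever $w>v$,
$$\mathbb E_0(v+m)^2\le\mathbb E_0v^2+2m\le\mathbb E_0[v^2+2v(w-v)]\le\mathbb E_0w^2.$$
Multiply these bounds by $(d\rho/d\rho_{\rm label})^2$ and average under $\rho_{\rm label}$. The coverage coefficient of $\tilde\pi_\theta$ is thus at most the minimum in the theorem. By Cauchy-Schwarz, $|J^{\hat r}(\tilde\pi_\theta)-J^{r^\star}(\tilde\pi_\theta)|$ is at most that minimum times $\sqrt{L_{\rm train}}$.

**Sampling.** Let $Z_i$ consist of the $i$-th prompt and its seed. The average of the corresponding $K$ scores lies in $[-\beta\tau,1+\beta\tau]$ and has mean $J^{\hat r,h}(\pi_\theta)$. Apply Lemma 7 after rescaling to $[0,1]$. Combining the result with (3) for $\hat r$ and with the reward shift bound proves the stated inequality.

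**Necessity.** If $\tau<R+1$, then (6) with $T=1$ and $u$ close to $1$ gives $\Gamma_1(h_{0,\tau})>0$. On some instance, therefore, one policy has a clipped score above the exact objective of every policy. No post-processing can satisfy (3) there. ∎
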